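\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsfonts,amsmath}

\begin{document}

\begin{center}
{\Large\sf\bf How Many Unbiased Observations Is a Length Biased Sample from a Log--Normal Mixture Worth?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Suppose that $n$ length biased observations come from an unknown log--normal mixture, with locations in $[-M,M]$ and common variance parameter $\sigma^2$. We ask how many independent observations from the debiased density can be produced from them. The answer is
$$m_n=n\exp\{\sigma^2/2-2M-2\sigma\sqrt{k_n}\},\quad\mbox{where}\quad\Gamma(k_n+1)\,(2\sigma/M)^{2k_n}=n.$$
For every $\eta>0$, up to $(1-\eta)m_n$ observations can be produced with vanishing total variation error, without knowing $\sigma$. For $(1+\eta)m_n$ observations the worst case error of every method tends to one, even if $\sigma$ is known. The same quantity gives the exact Hellinger modulus of continuity of debiasing. It also gives the minimax Hellinger rate for the debiased density up to logarithms, and this rate is slower than $n^{-1/2}$ by more than any power of $\log n$.

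\vspace{0.1in} \noindent {\sl Keywords:} Hermite polynomials; Le Cam deficiency; Length biased sampling; Log--normal mixture; Rejection sampling.
\end{abstract}

\section{Introduction}

Let $f$ be a density on $(0,\infty)$ with finite mean. Under length biased sampling the observations $Y_1,\ldots,Y_n$ are independent with density $g(y)\propto y\,f(y)$, so that
$$f(y)=\frac{g(y)}{Z\,y},\qquad Z=\int_0^\infty y^{-1}g(y)\,dy.$$
For examples see Patil and Rao (1978), and for the classical estimators see Vardi (1982) and Jones (1991).

Hatjispyros, Nicoleris and Walker (2015) model $g$ as a Dirichlet process mixture of log--normal densities, and then convert samples from $g$ into samples from $f$. They use a Metropolis chain for this, because the unbounded factor $1/y$ rules out rejection sampling. Their chain repeats values, and so its output is longer than the independent sample it is worth. This raises the question of how large an independent sample from $f$ any method could produce from $n$ observations of a log--normal mixture $g$.

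There is much work on selecting \emph{one} of $n$ proposals so that it nearly follows a target law; see Block and Polyanskiy (2023); Deligiannidis et al.\ (2024); Shin et al.\ (2026); and Kurennoy et al.\ (2026). We require $m$ outputs with the right joint law, and we allow values that were never observed. The criterion is then the deficiency of Le Cam (1964). Axelrod et al.\ (2022) study it when input and output have the same law, and we borrow their idea of combining real observations with draws from an estimate. Bayarri and DeGroot (1989) compare weighted and unweighted parametric experiments. Efromovich (2004) shows that a weight bounded away from zero changes the minimax risk over Sobolev classes by a constant factor. None of these results gives the cost of length bias in a mixture model.

We find this cost, including its leading constant. One unbiased observation costs
$$n/m_n=\exp\left\{(2+o(1))\,\sigma\sqrt{\log n/\log\log n}\right\}$$
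biased ones. The cost is unbounded, but it is far smaller than that of any method which only selects from the data. The reason is that the data determine the mixture below an explicit point $y_n$ by extrapolation from above it, and that extrapolation fails at $y_n$.

Our tools come from the theory of normal mixtures. Hermite expansions and moment matching are used by Cai and Low (2011) and Wu and Yang (2020), among others. Closest in spirit are the comparisons between distances on normal mixtures in Jia et al.\ (2023) and Jung and Gao (2026). Those papers compare two distances between the same pair of densities, while we compare one distance before and after debiasing. To obtain the constant we must locate $\log y_n$ to within $o(1)$.

Section 2 defines the criterion and describes the converter. Section 3 gives the model and the main results, Section 4 some illustrations, and Section 5 a discussion. The proofs are in the Appendix.

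\section{Supporting theory and methodology}

A \emph{converter} is a Markov kernel $\mathsf K$ from $(0,\infty)^n$ to $(0,\infty)^m$ which does not depend on the unknown density. Its error is
$$e(\mathsf K,f)=\sup_B\,|\mathsf Kg^n(B)-f^m(B)|,$$
where $g^n$ and $f^m$ are product laws and $\mathsf Kg^n$ is the law of the output. The minimax error over a model is the deficiency of the biased experiment relative to the unbiased one. It is nondecreasing in $m$, since outputs can be discarded.

For nonnegative integrable functions write $H^2(v,v')=\int(\sqrt v-\sqrt{v'})^2$. We use two elementary facts. The total variation distance between $p^m$ and $q^m$ is at most $\sqrt m\,H(p,q)$, and
\begin{equation}\label{norm}
H^2\left(\frac{v}{\int v},\frac{v'}{\int v'}\right)\le\frac{H^2(v,v')}{(\int v\int v')^{1/2}}.
\end{equation}

Rejection sampling does work above any point $t>0$, where it keeps a fraction of about $tZ$ of the data. We therefore take $t$ as large as possible and supply the values below $t$ from an estimate. The procedure is as follows.
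\begin{enumerate}
\item Use the first $\lfloor n/\log n\rfloor$ observations to form an estimate $\widehat g$ and to choose $t$. Put $\beta=\int_0^t(t/y)\,\widehat g(y)\,dy$.
\item For each remaining $Y_i$, toss a coin with probability $1/(1+\beta)$ of heads. On heads, output $Y_i$ with probability $(t/Y_i){\bf 1}(Y_i>t)$. On tails, output a draw from the density $\beta^{-1}(t/y)\,\widehat g(y){\bf 1}(y\le t)$.
\item Return the first $m$ outputs, completing the list arbitrarily if there are too few.
\end{enumerate}
Given the first step, the trials in the second step are independent, and each gives an output with subprobability density
\begin{equation}\label{splice}
\frac{t}{1+\beta}\,\frac{\widetilde g(y)}{y},\qquad \widetilde g=\widehat g\,{\bf 1}_{(0,t]}+g\,{\bf 1}_{(t,\infty)}.
\end{equation}
The outputs are thus independent with density $\widetilde f\propto\widetilde g/y$. By (\ref{norm}), their accuracy is governed by the integral of $(\sqrt{\widehat g}-\sqrt g)^2/y$ over $(0,t]$.

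\section{The model and inference}

Fix $M>0$ and $0<\underline\sigma\le\overline\sigma<\infty$. The model consists of the densities
$$g_{P,\sigma}(y)=\int\mbox{LN}(y\vert\,\mu,\sigma^2)\,P(d\mu),$$
where $P$ is a probability measure on $[-M,M]$ and $\underline\sigma\le\sigma\le\overline\sigma$. This is the common precision model of Hatjispyros et al.\ (2015), with parameter bounds as in their consistency theorem. Let $f_{P,\sigma}$ be the debiased density. Its normalizing constant is
\begin{equation}\label{Z}
Z=e^{\sigma^2/2}\int e^{-\mu}P(d\mu)\ \ge\ e^{\sigma^2/2-M},
\end{equation}
and $\int y^{-2}g_{P,\sigma}$ is bounded over the model.

For $n>1$ let $k_n(\sigma)$ be the positive root of $\Gamma(k+1)(2\sigma/M)^{2k}=n$. It is unique, because the logarithm of the left side is convex and vanishes at $k=0$. Define
$$y_n(\sigma)=\exp\{-M-2\sigma\sqrt{k_n(\sigma)}\},\qquad m_n(\sigma)=n\,y_n(\sigma)\,e^{\sigma^2/2-M}.$$
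Stirling's formula and implicit differentiation give, uniformly in $\sigma$,
\begin{equation}\label{kn}
k_n\sim\frac{\log n}{\log\log n},\qquad\frac{d}{d\sigma}\left(\sigma\sqrt{k_n}\right)\sim\sqrt{k_n}.
\end{equation}
In particular $m_n(\sigma)$ decreases in $\sigma$ for large $n$.

The first result says that two mixtures which fit the data are much closer below $y_n$ than they are overall.

\vspace{0.1in}\noindent
{\bf Proposition.} Fix $u,\kappa>0$. There are $c,C>0$ such that the following holds for all large $n$. If $g=g_{P,\sigma}$ and $g'=g_{P',\sigma'}$ satisfy $H(g,g')\le(\log n)^\kappa/\sqrt n$, then $|\sigma-\sigma'|\le C/k_n(\sigma)$ and
\begin{equation}\label{extra}
\int_0^t\frac ty\left(\sqrt g-\sqrt{g'}\right)^2dy\ \le\ \frac1n\exp\{-c\,k_n(\sigma)^{1/4}\}\qquad\mbox{for all }t\le e^{-u}y_n(\sigma).
\end{equation}

So the converter of Section 2 can take $t$ just below $y_n$. No other converter does better.

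\vspace{0.1in}\noindent
{\bf Theorem 1.} Fix $\eta\in(0,1)$.
\begin{itemize}
\item[{\bf (a)}] There are converters $\mathsf K_{n,m}$, depending only on $n,m,\eta,M,\underline\sigma,\overline\sigma$, such that
$$\sup\{e(\mathsf K_{n,m},f_{P,\sigma}):\ (P,\sigma)\mbox{ in the model},\ m\le(1-\eta)\,m_n(\sigma)\}\to0.$$
\item[{\bf (b)}] For each fixed $\sigma$, if $m\ge(1+\eta)\,m_n(\sigma)$ then $\inf_{\mathsf K}\sup_P e(\mathsf K,f_{P,\sigma})\to1$.
\end{itemize}

The same quantity governs the estimation of $f$.

\vspace{0.1in}\noindent
{\bf Theorem 2.} Write $\overline m_n=m_n(\overline\sigma)$, and take all suprema over the model.
\begin{itemize}
\item[{\bf (a)}] $\sup\{H^2(f,f'):\ H^2(g,g')\le1/n\}=(1+o(1))/\overline m_n$.
\item[{\bf (b)}] There are $c,C>0$ such that, for large $n$,
$$\frac c{\overline m_n}\le\inf_{\widehat f}\sup_f\,{\rm E}\,H^2(\widehat f,f)\le\frac{C(\log n)^2}{\overline m_n}.$$
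\item[{\bf (c)}] If a posterior distribution on the model contracts to $g_{P,\sigma}$ at the Hellinger rate $(\log n)^\kappa/\sqrt n$, then the induced posterior contracts to $f_{P,\sigma}$ at the rate $(\log n)^\kappa/\sqrt{m_n(\sigma)}$.
\end{itemize}

The hypothesis of (c) holds, for some $\kappa$, for the Dirichlet process mixture when the base measure and the prior on $\sigma$ have positive continuous densities on their intervals and the true $\sigma$ is interior (Ghosal and van der Vaart, 2001, Theorem 5.1). Modeling $g$ and debiasing afterwards therefore gives the minimax rate for $f$, up to logarithms.

\section{Illustrations}

\subsection{Examples}

{\bf Example 1.} Consider converters whose outputs all occur among the data, with repeats allowed. The Metropolis chain run directly on the data is of this kind, with any thinning, once its starting value is dropped. Take $P=\delta_0$, so that the log observations are ${\rm N}(0,\sigma^2)$ under $g$ and ${\rm N}(-\sigma^2,\sigma^2)$ under $f$. Let $m=\lfloor n\exp\{-\gamma\sigma\sqrt{\log n}\}\rfloor$. The smallest log values in the biased and unbiased samples are, respectively,
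$$-\sigma\sqrt{2\log n}+o_P(1)\quad\mbox{and}\quad-\sigma\sqrt{2\log n}-\sigma^2(1-\gamma/\sqrt2)+o_P(1).$$
For $\gamma<\sqrt2$ the error of every such converter therefore tends to one. Thus the best converter produces more observations than any of these, by a factor of at least $\exp\{(\sqrt2-o(1))\sigma\sqrt{\log n}\}$.

\vspace{0.1in}\noindent
{\bf Example 2.} For $M=1$ and $\sigma=1/2$ we have $\Gamma(k_n+1)=n$ and $n/m_n=\exp\{\sqrt{k_n}+15/8\}$. This is about $131$ at $n=9!$ and about $356$ at $n=16!$. These values only show how slowly the formula grows. Theorem 1 is asymptotic and does not certify them at these sample sizes.

\subsection{Remarks}

\begin{itemize}
\item No sequential method turns independent draws from an unknown $g$ in the model into an exact draw from $f$ with expected cost bounded by a constant $C$. Otherwise, $m=\lfloor n/(2C)\rfloor$ repetitions would finish within $n$ observations with probability at least $1/2$. This contradicts Theorem 1(b), because $m_n=o(n)$. The failure of rejection sampling thus extends to all methods, even when $\sigma$ is known.

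\item The cost is due to the unobserved component labels. Debiasing shifts each location $\mu$ by $-\sigma^2$ and reweights it by $e^{-\mu}$, which is bounded above and below. If $\sigma$ and the location behind each observation were known, rejection sampling would give $m$ proportional to $n$.

\item The cost cannot be seen in the $L_1$ distance. By the Cauchy--Schwarz inequality and the bound on $\int y^{-2}g$,
$$\int|f-f'|\le\frac2Z\int\frac{|g-g'|}{y}\le C\,H(g,g').$$
It appears in the Hellinger distance, which is the one that controls repeated sampling.
\end{itemize}

\section{Discussion}

In the log--normal mixture model, a length biased sample of size $n$ is worth $(1+o(1))m_n$ unbiased observations, and the deficiency jumps from zero to one at that size. An unknown precision does not change the answer. The optimal converter uses rejection sampling above $y_n$ and the fitted mixture below it. By Theorem 2(c), sampling from a single debiased posterior draw loses at most a power of $\log n$.

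The lower bounds remain valid in any larger model, including the location--scale mixtures in the Appendix of Hatjispyros et al.\ (2015) and mixtures with unbounded locations. Our upper bounds use both the common precision and the bound $M$. We have not determined the threshold for those larger models.

\section*{Appendix: Asymptotics}

Throughout, $n$ is large. The positive constants $c,C$ may change from line to line, and depend only on $M,\underline\sigma,\overline\sigma$ and on parameters declared fixed. We work on the scale $x=\sigma^{-1}\log y$ and keep the same letters for the transformed densities. Then $g=P*\phi$, where $\phi$ is the standard normal density and $P$ lives on $[-a,a]$ with $a=M/\sigma$. Also $f\propto e^{-\sigma x}g$.

Put $k=k_n(\sigma)$ and $\lambda_j=(a/2)^j\,\Gamma(j+1)^{-1/2}$, so that
\begin{equation}\label{lam}
\lambda_k=n^{-1/2},\qquad\lambda_{j'}/\lambda_j\le(C/\sqrt k)^{j'-j}\quad(k/2\le j\le j').
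\end{equation}
Let $\delta=\sqrt{k/\log k}$, and write $\varepsilon_k$ for any quantity of order $\exp\{-c\sqrt{k\log k}\}$. Each of
$$e^{C\sqrt k}\varepsilon_k,\qquad k^{-c\delta},\qquad\sum_{r\ge\delta/3}C^r/r!$$
is an $\varepsilon_k$. Note also that $\delta=o(\sqrt k)$.

Let $h_j$ be the orthonormal Hermite polynomials for $\phi$, so that $h_j'=\sqrt j\,h_{j-1}$ and $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$. Let $T_j$ be the Chebyshev polynomials. Write $\|p\|_\tau^2=\int p^2e^{\tau|x|}\phi$ and $\|p\|=\|p\|_0$.

The first lemma is a restricted range inequality of a classical type (Mhaskar and Saff, 1984). We prove the form we need.

\vspace{0.1in}\noindent
{\bf Lemma 1.} Let $p$ be a polynomial of degree at most $N$.
\begin{itemize}
\item[{\bf (i)}] For real $\mu$ and $\tau\ge0$, $\ \|p(\cdot+\mu)\|\le e^{|\mu|\sqrt N}\|p\|$ and $\|p\|_\tau^2\le2e^{\tau^2/2+2\tau\sqrt N}\|p\|^2$.
\item[{\bf (ii)}] For fixed $v,\tau>0$ and large $N$,
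$$\int_{|x|>2\sqrt N+v}p^2\,e^{\tau(|x|-2\sqrt N)}\phi\ \le\ e^{-cN^{1/4}}\|p\|^2.$$
\end{itemize}

\noindent
{\bf Proof.} Differentiation has norm at most $\sqrt N$ on polynomials of degree at most $N$, so Taylor's formula gives the first bound. The second follows from $\int p^2e^{\pm\tau x}\phi=e^{\tau^2/2}\|p(\cdot\pm\tau)\|^2$.

For (ii), put $j=\lfloor v\sqrt N/2\rfloor$ and $B=2\sqrt{N+j}\le2\sqrt N+v/2$. Multiplication by $x$, compressed to degree $N+j$, is a symmetric tridiagonal matrix $\mathcal J$ of norm at most $B$. Since $T_j(x/B)\,p=T_j(\mathcal J/B)\,p$, this polynomial has norm at most $\|p\|$. In the region of integration $|x|/B\ge1+c/\sqrt N$, so there $|T_j(x/B)|\ge\frac12(1+cN^{-1/4})^j\ge e^{cN^{1/4}}$. Hence $p^2\phi$ gives the region mass at most $e^{-cN^{1/4}}\|p\|^2$. Now apply the Cauchy--Schwarz inequality and (i) with $2\tau$. $\square$

\vspace{0.1in}
For a signed measure $\nu$ with finite moments define
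$$c_j=\frac1{\sqrt{j!}}\int\mu^j\,d\nu,\qquad d_0=c_0,\qquad d_j=2\lambda_j\int T_j(\mu/a)\,d\nu\quad(j\ge1).$$
The $c_j$ are the Hermite coefficients of $(\nu*\phi)/\phi$.

\vspace{0.1in}\noindent
{\bf Lemma 2.} Put $b=ea^2/4$. Each $c_j$ is a linear combination of $d_j,d_{j-2},\ldots$ in which the coefficient of $d_{j-2r}$ has modulus at most $b^r/r!$. The same holds with $c$ and $d$ interchanged.

\vspace{0.1in}\noindent
{\bf Proof.} Let $V_0=1$ and $V_j(\mu)=2(a/2)^jT_j(\mu/a)$, so that $d_j=\int V_j\,d\nu/\sqrt{j!}$. For $j\ge1$ the standard expansions are
$$\mu^j=\sum_{r\le j/2}\binom jr\left(\frac a2\right)^{2r}V_{j-2r},\qquad V_j=\sum_{r\le j/2}\frac{(-1)^rj}{j-r}\binom{j-r}r\left(\frac a2\right)^{2r}\mu^{j-2r}.$$
In both, the $r$-th coefficient has modulus at most $(ja^2/4)^r/r!$. Finally $j!/(j-2r)!\ge(j/e)^{2r}$. $\square$

\vspace{0.1in}\noindent
{\bf Proof of the Proposition.} Once $|\sigma-\sigma'|\le C/k$ is proved, (\ref{kn}) gives $y_n(\sigma)/y_n(\sigma')\to1$. After halving $u$ we may therefore assume $\sigma\le\sigma'$. Then $g'=Q*\phi$, where $Q=P'*{\rm N}(0,s^2)$ and $s^2=\sigma'^2/\sigma^2-1$. Let $c_j,d_j$ belong to $\nu=Q-P$, and write $H=H(g,g')$.

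\vspace{0.05in}
{\sl Step 1: first bounds.} We have $c_j=\int h_j(g'-g)$. By Lemma 1(i),
$$\int h_j^2\,g'\le\int e^{2|\mu|\sqrt j}\,dQ\le2e^{2a\sqrt j+2s^2j},$$
and similarly for $g$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{crude}
|c_j|\le3H\,e^{a\sqrt j+s^2j}.
\end{equation}
Take $j$ to be an even integer nearest to $k/2$. Then $\sqrt{j!}=n^{1/4+o(1)}$ and $e^{Cj}=n^{o(1)}$, so $|\int\mu^jd\nu|\le1$. It follows that
$$s^j(j-1)!!\le\int\mu^j\,dQ\le a^j+1.$$
Hence $s^2\le C/k$, which is the first assertion. Now (\ref{crude}) and Lemma 2 give
\begin{equation}\label{low}
|c_j|+|d_j|\le n^{-1/2}e^{C\sqrt k}\qquad(j\le2k).
\end{equation}
For $j\ge k$ we also have
\begin{equation}\label{high}
\int|\mu|^j\,dQ\le(a+s\sqrt j)^j\le(C\sqrt{j/k})^j,\qquad\mbox{and so}\qquad|c_j|\le(C/\sqrt k)^j.
\end{equation}

{\sl Step 2: the Chebyshev moments.} Let $j_0$ be the largest even integer not exceeding $k-\delta$. By (\ref{lam}) and (\ref{low}),
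$$\left|\int T_{j_0}(\mu/a)\,d\nu\right|\le e^{C\sqrt k}\,\lambda_k/\lambda_{j_0}=\varepsilon_k.$$
Since $|T_{j_0}|\le1$ on $[-1,1]$ and $T_{j_0}\ge-1$ everywhere, this gives $\int|T_{j_0}(\mu/a)|\,dQ\le4$.

For $|z|\ge1$ and $j\ge j_0$ we have both $|T_j(z)|\le2|2z|^{j-j_0}|T_{j_0}(z)|$ and $|T_j(z)|\le|2z|^j$. Use the first bound where $|2\mu/a|\le k^{1/10}$ and the second elsewhere. The latter region has $Q$-probability at most $e^{-ck^{6/5}}$. By (\ref{high}) and the Cauchy--Schwarz inequality, it contributes at most one when $j\le2k$. Thus
$$\left|\int T_j(\mu/a)\,d\nu\right|\le11\,k^{(j-j_0)/10}\qquad(j_0\le j\le2k).$$
If $j\ge k+\delta$, then $j-j_0\le3(j-k)$. So (\ref{lam}) gives
\begin{equation}\label{mid}
|d_j|\le22\,n^{-1/2}(Ck^{-1/5})^{j-k}=n^{-1/2}\varepsilon_k\qquad(k+\delta\le j\le2k).
\end{equation}

{\sl Step 3: reduction to a polynomial.} Put $N=\lfloor k+2\delta\rfloor$. For $N<j\le2k$, expand $c_j$ by Lemma 2. Bound the terms with $r\le\delta/2$ by (\ref{mid}) and the others by (\ref{low}). This gives $|c_j|\le n^{-1/2}\varepsilon_k$. Write
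$$g'-g=\phi\,(p+\rho),\qquad p=\sum_{j\le N}c_jh_j.$$
By Lemma 1(i), and by (\ref{high}) for $j>2k$, we have for each fixed $\tau$
\begin{equation}\label{rem}
\|\rho\|_\tau\le C\sum_{j>N}|c_j|\,e^{\tau\sqrt j}\le n^{-1/2}\varepsilon_k+n^{-1+o(1)}=n^{-1/2}\varepsilon_k.
\end{equation}

{\sl Step 4: the left tail.} Let $W=\phi^2/(g+g')$, so that $W\le Ce^{a|x|}\phi$. Recall that
$$(\sqrt g-\sqrt{g'})^2\le\frac{(g-g')^2}{g+g'}\le2(\sqrt g-\sqrt{g'})^2.$$
With (\ref{rem}), this gives $\int p^2W\le4H^2+\varepsilon_k/n$.

The logarithmic derivative of $g'/\phi$ is $(\bar\mu(x)+s^2x)/(1+s^2)$, where $\bar\mu(x)\in[-a,a]$ is the conditional mean of the location given $x$. The same holds for $g/\phi$ with $s=0$. Hence the ratio $\omega(x)=W(x)/\phi(x+a)$ satisfies
$$(\log\omega)'(x)\ge-s^2\max(x,0).$$
Put $R=a+2\sqrt k+u/\sigma$. Since $s^2\le C/k$, we have $\omega\le\omega(-R)$ on $(-\infty,-R]$ and $\omega\ge c\,\omega(-R)$ on $[-R,3\sqrt k]$.

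Apply Lemma 1(ii) to $p(\cdot-a)$, noting that $2\sqrt N=2\sqrt k+o(1)$. It shows that $[-R,3\sqrt k]$ carries at least half the mass of $p^2\phi(\cdot+a)$, and that
$$\int_{-\infty}^{-R}e^{-\sigma(x+R)}p^2W\le\omega(-R)\,e^{-ck^{1/4}}\int p^2\phi(\cdot+a)\le Ce^{-ck^{1/4}}\int p^2W.$$
The corresponding integral of $\rho^2$ is at most $C\|\rho\|^2_{a+\sigma}=\varepsilon_k/n$. Powers of $\log n$ are absorbed by decreasing $c$. This proves (\ref{extra}) for $t=e^{-\sigma R}=e^{-u}y_n(\sigma)$, and its left side is increasing in $t$. $\square$

\vspace{0.1in}
We shall need a pilot estimator. The model has Hellinger metric entropy $O(\log^2(1/\epsilon))$ (Ghosal and van der Vaart, 2001, Theorem 3.1). The estimator of Birg\'e (1983), based on tests between the balls of a net, therefore takes values $\widehat g=g_{\widehat P,\widehat\sigma}$ in the model and satisfies, with $n$ observations,
\begin{equation}\label{pilot}
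\sup_g\,\Pr\{H(\widehat g,g)>C\log n/\sqrt n\}\le C/n.
\end{equation}

\noindent
{\bf Proof of Theorem 1(a).} Use this estimator in the first step of the converter, and take $t=(1-\eta/2)\,y_n(\widehat\sigma)$. With probability tending to one, $H(\widehat g,g)\le(\log n)^2/\sqrt n$. On this event the Proposition and (\ref{kn}) give $t\sim(1-\eta/2)\,y_n(\sigma)$.

Both $\beta$ and $\int_0^tg(y)/y\,dy$ are $O(t)$. By (\ref{splice}) and (\ref{Z}), the expected number of outputs is
$$(1+o(1))\,ntZ\ge(1-\eta/2+o(1))\,m_n(\sigma).$$
The number is binomial and $m_n\to\infty$, so it exceeds $m$ with probability tending to one. By (\ref{norm}) and (\ref{extra}),
$$m\,H^2(\widetilde f,f)\le\frac{Cm}{nt}\,e^{-ck^{1/4}}\to0.$$
All these estimates are uniform over the model. $\square$

\vspace{0.1in}
For the lower bounds we construct mixtures which differ, in effect, only near $y_n$. Put $x_n=-a-2\sqrt k$, the image of $y_n$, and let $I=\{x:|x-x_n|\le(\log k)^{-1/4}\}$.

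\vspace{0.1in}\noindent
{\bf Lemma 3.} Fix $\sigma$, $A>0$ and an integer $J\ge1$. There are mixtures $g_0,\ldots,g_J$ in the model, depending on $n$ and all with this $\sigma$, whose scores $s_j=g_j/g_0-1$ satisfy, for $1\le j,l\le J$,
\begin{equation}\label{scores}
|s_j|\le1,\quad\sup_I|s_j|\to0,\quad n\int_Is_js_l\,g_0\to A^2{\bf 1}(j=l),\quad n\int_{I^c}s_j^2\,g_0\to0.
\end{equation}
Moreover $Z_j/Z_0=1+O(n^{-1/2})$, and $f_0=(1+o(1))\,(n/m_n)\,g_0$ uniformly on $I$.

\vspace{0.1in}\noindent
{\bf Proof.} Put $D=\lfloor k-\delta\rfloor$, $N=\lfloor k-2\delta\rfloor$ and $\ell=\lfloor k^{1/3}\rfloor$. Define $p_j$, with $\|p_j\|=1$, by
$$p_j\propto\sum_{i=0}^\ell(-1)^i\sin^2(\pi i/\ell)\,h_{N-j\ell+i}\qquad(1\le j\le J).$$
These polynomials involve disjoint sets of indices, so they are orthonormal. In the recurrence for $xh_i$, replacing the square roots by $\sqrt k$ changes $xp_j$ by $O(\delta/\sqrt k)$ in norm. After this replacement, $x+2\sqrt k$ acts as $-\sqrt k$ times the second difference on the sequence $\sin^2(\pi i/\ell)$, extended by zero. These differences are $O(\ell^{-2})$. Hence
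\begin{equation}\label{edge}
\|(x+2\sqrt k)\,p_j\|\le C(\delta/\sqrt k+\sqrt k/\ell^2)\le C(\log k)^{-1/2}.
\end{equation}

Fix $j$ and put $q_j(x)=An^{-1/2}e^{-a^2/2}p_j(x+a)$. Let $c_i^*$ be the Hermite coefficients of $q_j$, except that we set $c_0^*=0$. The discarded coefficient is $n^{-1/2}\varepsilon_k$, since $\int h_i(x+a)\phi(x)\,dx=a^i/\sqrt{i!}$. By Lemma 1(i), $\max_i|c_i^*|\le n^{-1/2}e^{C\sqrt k}$, and $c_i^*=0$ for $i>N$.

Let $d_0=0,d_1,\ldots,d_D$ correspond to $c_0^*,\ldots,c_D^*$ as in Lemma 2, and define
$$\nu_j(d\mu)=\sum_{i=1}^D\frac{d_i}{\lambda_i}\,T_i(\mu/a)\,\frac{d\mu}{\pi\sqrt{a^2-\mu^2}}\qquad(|\mu|<a).$$
By orthogonality, $\nu_j$ has total mass zero, its coefficients $d_i$ are the prescribed ones for $i\le D$, and they vanish for $i>D$. By (\ref{lam}), its total variation is at most $De^{C\sqrt k}\lambda_k/\lambda_D=\varepsilon_k$.

The coefficients $c_i$ of $\nu_j$ equal $c_i^*$ for $i\le D$. For $i>D$ we have $i-N\ge\delta$, and two applications of Lemma 2 give
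$$|c_i|\le n^{-1/2}e^{C\sqrt k}\sum_{r\ge(i-N)/2}\frac{(2b)^r}{r!}.$$
By Lemma 1(i) and $\sqrt i\le\sqrt N+(i-N)$, it follows that $\nu_j*\phi=\phi\,(q_j+\rho_j)$ with $\|\rho_j\|_a=n^{-1/2}\varepsilon_k$. Since $\phi(x)^2/\phi(x-a)=e^{a^2}\phi(x+a)$, we conclude that
\begin{equation}\label{L2}
\frac{\sqrt n\,(\nu_j*\phi)(x)}{\sqrt{\phi(x-a)}}-A\,p_j(x+a)\sqrt{\phi(x+a)}\ \to\ 0\quad\mbox{in }L_2(dx).
\end{equation}

Let $\gamma=\varepsilon_k$ be the total mass of $\sum_j|\nu_j|$. Define the probability measures
$$P_0=(1-\gamma)\,\delta_a+\sum_{j=1}^J|\nu_j|,\qquad P_j=P_0+\nu_j,$$
where $\delta_a$ is the point mass at $a$, and put $g_j=P_j*\phi$. Then $|s_j|\le1$ and $g_0\ge(1-\gamma)\phi(\cdot-a)$ everywhere. On $I$ we have $\phi(x-\mu)\le e^{C\sqrt k}\phi(x-a)$ for $|\mu|\le a$. So on $I$, uniformly, $g_0\sim\phi(\cdot-a)$ and $s_j\to0$. By (\ref{edge}) and Chebyshev's inequality, the mass of $p_j^2(x+a)\phi(x+a)$ outside $I$ tends to zero. With (\ref{L2}), this proves (\ref{scores}).

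The Cauchy--Schwarz inequality gives $|Z_j-Z_0|\le C(\int s_j^2g_0)^{1/2}=O(n^{-1/2})$. Finally $Z_0\to e^{\sigma^2/2-M}$, and $e^{\sigma x}\sim y_n$ on $I$, which gives the last assertion. $\square$

\vspace{0.1in}\noindent
{\bf Proof of Theorem 1(b).} The argument is that of orthogonal signals in Gaussian noise: the unbiased sample identifies $j$, and the biased sample does not. We may take $m=\lceil(1+\eta)m_n\rceil$. Fix $A$ large, and apply Lemma 3 with
$$J=\lceil\exp\{(1+\eta/2)A^2/2\}\rceil.$$
Put $B^2=(1+\eta)A^2$.

For an unbiased sample $X_1,\ldots,X_m$, on the scale $x$, define
$$S_j=\sum_{i=1}^ms_j(X_i){\bf 1}(X_i\in I)-m\int_Is_jf_0.$$
We have $f_l/f_0=(1+s_l)Z_0/Z_l$, and Lemma 3 gives $m\int_Is_js_lf_0\to B^2{\bf 1}(j=l)$. The factor $Z_0/Z_l$ changes the mean of $S_j$ by $O(\sqrt{m/n})=o(1)$. So under $f_l$ the mean of $S_j$ tends to $B^2{\bf 1}(j=l)$ and its variance tends to $B^2$. The summands are uniformly $o(1)$, so $S_j$ is asymptotically normal.

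Let $E_l$ be the event that $S_l$, and no other $S_j$, exceeds $B^2-B^{3/2}$. The events $E_l$ are disjoint, and
\begin{equation}\label{good}
\liminf_n\,f_l^m(E_l)\ge1-e^{-B/2}-Je^{-(B-\sqrt B)^2/2}.
\end{equation}

For the biased sample, let $L_l$ be the likelihood ratio of $g_l^n$ to $g_0^n$. Since $\log(1+s)\le s-s^2/2+s^3/3$, the variable $\log L_l$ is at most a sum of $n$ independent terms. Under $g_l$, by (\ref{scores}), this sum has mean $A^2/2+o(1)$ and variance at most $8A^2+o(1)$. With $\theta=A^2/2+A^{3/2}$, Chebyshev's inequality gives $g_l^n(\log L_l>\theta)\le8/A+o(1)$. Therefore, for any converter,
\begin{equation}\label{bad}
\frac1J\sum_{l=1}^J\mathsf Kg_l^n(E_l)\le\frac8A+o(1)+\frac{e^\theta}J\sum_{l=1}^J\mathsf Kg_0^n(E_l)\le\frac8A+\frac{e^\theta}J+o(1),
\end{equation}
where the $o(1)$ does not depend on $\mathsf K$. As $A\to\infty$, the bound in (\ref{good}) tends to one and that in (\ref{bad}) tends to zero. $\square$

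\vspace{0.1in}\noindent
{\bf Proof of Theorem 2.} Let $g,g'$ be as in the Proposition, with $\sigma\le\sigma'$. Split $\int(\sqrt g-\sqrt{g'})^2/y$ at $e^{-u}y_n(\sigma)$. Then (\ref{norm}), (\ref{Z}) and (\ref{extra}) give
\begin{equation}\label{transfer}
H^2(f,f')\le\frac{e^u}{m_n(\sigma)}\left\{nH^2(g,g')+e^{-ck^{1/4}}\right\}.
\end{equation}
Here $m_n(\sigma)\ge\overline m_n$ and $m_n(\sigma)\sim m_n(\sigma')$. This proves (c). Letting $u\downarrow0$ proves the upper bound in (a). Debiasing the estimator in (\ref{pilot}) proves the upper bound in (b).

For the lower bounds, apply Lemma 3 with $\sigma=\overline\sigma$ and $J=1$. By (\ref{scores}), $nH^2(g_0,g_1)\to A^2/4$. Since $\overline m_n(Z_0/Z_1-1)^2\to0$, we also have
$$\overline m_nH^2(f_0,f_1)\ge\overline m_n\int_I\left(\sqrt{(1+s_1)Z_0/Z_1}-1\right)^2f_0\ \to\ A^2/4.$$
Letting $A\uparrow2$ completes (a). For $A=1$, the total variation distance between $g_0^n$ and $g_1^n$ is at most $1/2+o(1)$. So under one of these two laws, any estimator is at Hellinger distance at least $H(f_0,f_1)/2$ from the truth with probability at least $1/4-o(1)$. This completes (b). $\square$

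\section*{References}

\begin{description}

\item {\sc Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G.} On the statistical complexity of sample amplification. arXiv:2201.04315 (2022).

\item {\sc Bayarri, M.J. and DeGroot, M.H.} Comparison of experiments with weighted distributions. In {\sl Statistical Data Analysis and Inference}, Y. Dodge ed. North--Holland, Amsterdam (1989).

\item {\sc Birg\'e, L.} Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\sl Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 65}, 181--237 (1983).

\item {\sc Block, A. and Polyanskiy, Y.} The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658 (2023).

\item {\sc Cai, T.T. and Low, M.G.} Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. {\sl Annals of Statistics} {\bf 39}, 1012--1041 (2011).

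\item {\sc Deligiannidis, G., Jacob, P.E., Khribch, E.M. and Wang, G.} On importance sampling and independent Metropolis--Hastings with an unbounded weight function. arXiv:2411.09514 (2024).

\item {\sc Efromovich, S.} Density estimation for biased data. {\sl Annals of Statistics} {\bf 32}, 1137--1161 (2004).

\item {\sc Ghosal, S. and van der Vaart, A.W.} Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. {\sl Annals of Statistics} {\bf 29}, 1233--1263 (2001).

\item {\sc Hatjispyros, S.J., Nicoleris, T. and Walker, S.G.} Bayesian nonparametric density estimation under length bias. arXiv:1510.06307 (2015).

\item {\sc Jia, Z., Polyanskiy, Y. and Wu, Y.} Entropic characterization of optimal rates for learning Gaussian mixtures. {\sl Proceedings of the 36th Conference on Learning Theory} (2023).

\item {\sc Jones, M.C.} Kernel density estimation for length biased data. {\sl Biometrika} {\bf 78}, 511--519 (1991).

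\item {\sc Jung, J. and Gao, C.} Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. Preprint (2026).

\item {\sc Kurennoy, A., Yarullin, R. and Reid, F.} Metropolis--Hastings dominates importance resampling for policy composition. arXiv:2610.03480 (2026).

\item {\sc Le Cam, L.} Sufficiency and approximate sufficiency. {\sl Annals of Mathematical Statistics} {\bf 35}, 1419--1455 (1964).

\item {\sc Mhaskar, H.N. and Saff, E.B.} Extremal problems for polynomials with exponential weights. {\sl Transactions of the American Mathematical Society} {\bf 285}, 203--234 (1984).

\item {\sc Patil, G.P. and Rao, C.R.} Weighted distributions and size-biased sampling with applications to wildlife populations and human families. {\sl Biometrics} {\bf 34}, 179--189 (1978).

\item {\sc Shin, S., Pang, J. and Jun, K.-S.} Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639 (2026).

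\item {\sc Vardi, Y.} Nonparametric estimation in the presence of length bias. {\sl Annals of Statistics} {\bf 10}, 616--620 (1982).

\item {\sc Wu, Y. and Yang, P.} Optimal estimation of Gaussian mixtures via denoised method of moments. {\sl Annals of Statistics} {\bf 48}, 1981--2007 (2020).

\end{description}

\end{document}
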